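# PREFIX-OPTIMAL CONTEXT COUPLING: A SHARP HARMONIC BOUND FOR SHARED GUMBELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared Gumbel keys couple Plackett–Luce orders with minimum expected Kendall distance for all candidate pairs. A masked model, however, sees only a prefix of each order, and Kendall optimality does not say how close the visible sets are to their own optimal coupling. We determine this gap up to an additive constant. At every reveal budget $k$, shared Gumbels are within a factor $H_k+O(1)$ of the best coupling of the visible sets, where $H_k$ is the $k$th harmonic number. The bound holds for all budgets and candidate pairs at once, with no dependence on sequence length or priority range. No Kendall-optimal construction can guarantee a factor below $H_k$, because Kendall optimality over all priorities characterizes the shared-Gumbel coupling. We also show that the constant stretch recently obtained for maximum-entropy subset laws is impossible for Plackett–Luce prefixes under any coupling. The upper bound gives a preference-discrepancy guarantee in terms of inclusion probabilities.

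## 1 INTRODUCTION

Preference training for discrete diffusion compares candidates through predictions on partially masked inputs. Candidate-specific Context Coupling (C³; Anonymous, 2026) gives each candidate a Plackett–Luce (PL) reveal order and draws all the orders from one array of Gumbel keys. Its main result, Proposition 1, states that this coupling minimizes expected Kendall distance for every candidate pair.

The scores depend on the visible sets, which are prefixes of these orders. The C³ analysis reaches them through the inequality $|S\triangle S'|^2\le 4d_{\rm K}$. This charges every reversal, including those that leave the visible set unchanged. It gives no comparison with the best coupling at a given budget. Two questions remain: *how close are the visible sets to optimal, and could another Kendall-optimal coupling bring them closer?*

**Contributions.** **Prefix guarantee:** Shared Gumbels approximate the optimal visible-set disagreement within $\min\{1+2H_k,\ H_k+O(1)\}$, for every pair and every budget $k$. **Sharpness:** The best factor compatible with Kendall optimality is at least $H_k$, so it equals $\ln k+O(1)$. **Uniqueness:** Shared Gumbels are the only Kendall-optimal coupling of the full PL family. **Preference learning:** The discrepancy can be bounded through visible-set disagreement, and the logarithmic factor also occurs in the actual loss.

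## 2 RELATED WORK

**Coupled choices and orders.** Gumbel sorting produces PL orders (Kool et al., 2019) and is a form of order sampling (Rosén, 1997). For $k=1$, shared keys disagree with probability at most $2\,\mathrm{TV}/(1+\mathrm{TV})$, which is optimal in the worst case (Angel & Spinka, 2019; Bavarian et al., 2020; Daliri et al., 2024). Our contribution concerns larger $k$. Achab et al. (2018) use pairwise marginals to bound Kendall transport costs, and C³ attains the pairwise bound for PL laws. The sum of prefix disagreements over all budgets is Spearman's footrule. C³ and Diaconis & Graham (1977) therefore give a factor 2 for that sum, but not for an individual budget. Goldberg et al. (2026) bound changes in top-$k$ inclusion probabilities by changes in scores. We bound changes in the sampled set by changes in its inclusion probabilities.

**Correlated subset sampling.** The *stretch* of a subset sampler is the worst ratio of expected symmetric difference to the $\ell_1$ distance between inclusion vectors. Naor et al. (2026) obtain stretch $O(\log k)$. Cesari & Colomboni (2026) obtain stretch 6 by proving a conjecture of Anari et al. (2026). These samplers choose their own subset laws, so they do not preserve PL contexts. Proposition 1 below shows that constant stretch is unattainable once those contexts must be preserved.

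Our reduction to the $\ell_1$ length of a unit electrical flow follows Anari et al. (2026). Cuts at potential levels are also standard (Kelner & Maymounkov, 2009). The new ingredients are the bounds on the current through each position, the extremal instances, and the uniqueness argument.

## 3 PRELIMINARIES

**Orders and visible sets.** Let $I=\{1,\dots,n\}$, $\eta\in\mathbb R^n$, and $w_\ell=e^{\eta_\ell}$. The PL law $P_\eta$ picks positions without replacement, proportionally to their weights. For independent standard Gumbels $G_\ell$, the clocks $T_\ell=e^{-\eta_\ell-G_\ell}$ are independent exponentials with rates $w_\ell$. Their increasing order has law $P_\eta$. Let $S_k(\eta)$ be its first $k$ positions. The *shared-Gumbel coupling* uses the same $G$ for every $\eta$.

**Kendall optimality.** Let $d_{\rm K}$ count reversed pairs and let $\sigma$ be the logistic function. Every coupling of $\pi\sim P_\eta$ and $\pi'\sim P_{\eta'}$ satisfies

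$$\mathbb E\,d_{\rm K}(\pi,\pi')\ge\sum_{\ell<m}|\sigma(\eta_\ell-\eta_m)-\sigma(\eta'_\ell-\eta'_m)|.\tag{1}$$

A coupling of a family of PL laws is *Kendall-optimal* if equality holds for every pair. Proposition 1 of C³ says that shared Gumbels are Kendall-optimal.

**Prefix costs.** Write $x_\ell(\eta)=\Pr(\ell\in S_k(\eta))$ and

$$\delta_k=\|x(\eta)-x(\eta')\|_1,\qquad D_k=\mathbb E|S_k(\eta)\triangle S_k(\eta')|.$$

Let $\mathrm{OPT}_k$ be the least expected symmetric difference of the length-$k$ prefixes over all couplings of $P_\eta$ and $P_{\eta'}$. The minimizer may depend on both the pair and the budget. Clearly $\delta_k\le\mathrm{OPT}_k\le D_k$.

## 4 PREFIX GUARANTEES FOR CONTEXT COUPLING

### 4.1 Near-Optimal Visible Sets at Every Budget

Put $H_k=\sum_{r=1}^k1/r$ and $R_k=\min\{1+2H_k,\ H_k+C\}$. Here $C$ is an absolute constant. The proof gives $C=6001$, which we have not optimized.

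**Theorem 1** (Prefix guarantee)**.** *For all $1\le k<n$ and all $\eta,\eta'\in\mathbb R^n$, shared Gumbels satisfy*

$$D_k\le R_k\,\delta_k\le R_k\,\mathrm{OPT}_k.\tag{2}$$

A small change of priorities exchanges positions across the boundary of the visible set. The exchange rates form an electrical flow, whose net current is the change in inclusion probabilities. Under a unit flow, the $k$ heaviest positions relay at most $1/k,1/(k-1),\dots,1$ units. All other positions together relay $O(1)$ units. Appendices A.1–A.4 give the proof. The first term in $R_k$ is the useful one at practical sizes, and the second gives the sharp growth rate.

### 4.2 Preference Discrepancy from Inclusion Probabilities

As in C³, fix the joint law of the shared progress $t$ and reveal count $N$. Independently draw the candidate orders from a coupling $\Lambda$, and let $S_j$ be candidate $j$'s prefix of length $N$. Assume that the scores $a_j(S_i,t)$ have finite second moments and that

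$$|a_j(S,t)-a_j(S',t)|\le L_j(t,|S|)\,|S\triangle S'|\qquad\text{whenever }|S|=|S'|,$$

with $\mathbb EL_j(t,N)<\infty$. Define

$$V_{ij}=\operatorname{Var}[a_i(S_i,t)-a_j(S_i,t)],\qquad B_{ij}(\Lambda)=\mathbb E_\Lambda\big[L_j(t,N)\,|S_i\triangle S_j|\big].$$

Let $A_j=a_j(S_j,t)$ and $\Phi(A)=\sum_{i,j}\omega_{ij}\log(1+e^{-\beta(A_i-A_j)})$, with $\omega_{ij}\ge0$ and $\beta>0$. The preference discrepancy is $\Delta_\Lambda=\mathbb E_\Lambda\Phi(A)-\Phi(\mathbb EA)$.

**Corollary 1** (A visible-set discrepancy bound)**.** *Every coupling satisfies*

$$0\le\Delta_\Lambda\le\sum_{i,j}\omega_{ij}\Big(\frac{\beta^2}{8}V_{ij}+\beta B_{ij}(\Lambda)\Big).\tag{3}$$

*For every candidate pair and every law of $(t,N)$, with $\delta_0=\delta_n=0$,*

$$B_{ij}(\Lambda_{\rm Gumbel})\le\mathbb E\big[L_j(t,N)\,R_N\,\delta_N(\eta_i,\eta_j)\big]\le R_{n-1}\min_\Lambda B_{ij}(\Lambda).\tag{4}$$

For comparison, take one unit-weight pair with $V_{ij}=0$ and a constant response bound $L$. Let the priorities agree except at one position, whose priority tends to $+\infty$ for one candidate and $-\infty$ for the other. The bound in Corollary 1 of C³ tends to $\beta^2L^2(n-1)/2$, while (3) is at most $2\beta L$ under shared Gumbels. The earlier bound can be smaller when $\beta L$ is small, and both remain valid. Appendix A.8 proves the corollary and treats listwise losses and unequal lengths.

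## 5 SHARPNESS

### 5.1 The Cost of Kendall Optimality

**Theorem 2** (Uniqueness)**.** *Every Kendall-optimal coupling of $(P_\eta)_{\eta\in\mathbb Q^n}$ has the same joint law as the shared-Gumbel coupling.*

**Theorem 3** (Matching lower bound)**.** *For every $k\ge1$ and $\varepsilon>0$, there is a finite family of priority vectors on $k+1$ positions, containing a pair $\eta,\eta'$, with the following property. Under every Kendall-optimal coupling of the family, the expected symmetric difference of this pair's length-$k$ prefixes exceeds $(H_k-\varepsilon)\,\mathrm{OPT}_k$. Moreover, $\mathrm{OPT}_k=\delta_k>0$ for this pair.*

Thus the best prefix factor that can accompany Kendall optimality lies in $[H_k,H_k+C]$. The instance uses widely separated weights, which force probability mass to pass through intermediate positions. Appendices A.5 and A.6 give the proofs.

### 5.2 The Cost of Preserving the Context Laws

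**Proposition 1** (No constant stretch)**.** *The ratio $\mathrm{OPT}_k/\delta_k$ is unbounded over budgets and pairs of PL laws, even when $n=k+2$.*

The constant-stretch theorem for maximum-entropy laws therefore has no PL counterpart. This holds even for a coupling designed for one pair and one budget. Appendix A.7 gives the construction.

## 6 CONCLUSION

Shared Gumbels align visible sets within a factor $\ln k+O(1)$ of optimal at every budget. Among Kendall-optimal constructions, only the additive constant can be improved. Our lower bounds use unrestricted priority ranges, so clipped priorities may admit smaller factors. We leave open whether a coupling that gives up Kendall optimality can stay within a constant factor of $\mathrm{OPT}_k$ for all pairs.

## A ANALYSIS OF PREFIX COUPLING

In A.1–A.7, $t$ denotes clock time. Write $W=\sum_rw_r$ and $o_r=o_r(t)=e^{w_rt}-1$. Let $e_s$ be the elementary symmetric polynomial of degree $s$, with $e_0=1$ and $e_{-1}=0$. A subscript $-r$ deletes coordinate $r$.

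### A.1 From priority changes to electrical flows

For $\ell\ne m$ and $A\subseteq I\setminus\{\ell,m\}$ with $|A|=k-1$, define

$$c^A_{\ell m}=w_\ell w_m\int_0^\infty te^{-Wt}\prod_{r\in A}o_r\,dt,\qquad c_{\ell m}=\sum_Ac^A_{\ell m}=w_\ell w_m\int_0^\infty te^{-Wt}e_{k-1}(o_{-\ell,-m})\,dt.\tag{5}$$

These conductances are positive, symmetric, and continuous in $\eta$. Put

$$(Qh)_\ell=\sum_{m\ne\ell}c_{\ell m}(h_\ell-h_m),\qquad\|h\|_c=\sum_{\ell<m}c_{\ell m}|h_\ell-h_m|.$$

The Laplacian $Q$ is positive definite on $\mathbf 1^\perp$.

**Lemma 1** (Exchange rates)**.** *As $h\to0$,*

$$\Pr\big(S_k(\eta)=A\cup\{m\},\ S_k(\eta+h)=A\cup\{\ell\}\big)=c^A_{\ell m}(h_\ell-h_m)_++O(\|h\|^2).$$

*Changes by more than one exchange have probability $O(\|h\|^2)$. Hence $x$ is $C^1$ with Jacobian $Q$, and $D_k(\eta,\eta+h)=2\|h\|_c+O(\|h\|^2)$.*

*Proof.* The independent keys $X_r=\eta_r+G_r$ have bounded Lipschitz densities. A pair can reverse only if its keys are within $2\|h\|_\infty$. The probability that two distinct pairs are this close is $O(\|h\|^2)$.

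Outside that event, the prefix changes by at most one exchange. The stated exchange then occurs exactly when $0<X_m-X_\ell<h_\ell-h_m$ and $A$ is the set of other keys above $X_m$. Condition on $X_m=-\log t$. The condition on $A$ has probability $e^{-(W-w_\ell-w_m)t}\prod_{r\in A}o_r$, and the density of $X_\ell$ at this point is $w_\ell te^{-w_\ell t}$. Integrating against $w_me^{-w_mt}dt$ gives the formula. The last two claims follow by summation. □

**Lemma 2** (Reduction to unit flows)**.** *Suppose that, at every $\eta$ and for all $a\ne b$, the solutions of $Qh=\mathbf 1_a-\mathbf 1_b$ satisfy $\|h\|_c\le R$. Then $D_k\le R\delta_k$ for all pairs.*

*Proof.* A zero-sum vector $g$ is a nonnegative combination of vectors $\mathbf 1_a-\mathbf 1_b$ with total coefficient $\|g\|_1/2$. The triangle inequality therefore gives $2\|h\|_c\le R\|Qh\|_1$ for every $h$.

We invert $x$ by convex duality, as is usual for random-utility models (Hofbauer & Sandholm, 2002). The function

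$$\Psi(\eta)=\mathbb E\max_{|S|=k}\sum_{r\in S}(\eta_r+G_r)$$

has gradient $x$ and Hessian $Q$. Let $y\in(0,1)^n$ have sum $k$. Then

$$\Psi(\eta)-\langle y,\eta\rangle\ge\max_{|S|=k}\langle\mathbf 1_S-y,\eta\rangle+k\,\mathbb EG_1.$$

The right side tends to infinity on $\mathbf 1^\perp$, since $y$ lies in the relative interior of the convex hull of the $\mathbf 1_S$. The left side thus has a unique minimizer on $\mathbf 1^\perp$, which is the unique solution there of $x(\eta)=y$. By the inverse function theorem, it is $C^1$ in $y$.

Constant shifts do not change orders, so assume $\eta,\eta'\in\mathbf 1^\perp$. Lift the segment from $x(\eta)$ to $x(\eta')$ to a $C^1$ path $\eta(s)$, $0\le s\le1$. Along it, $\|Q\dot\eta\|_1=\delta_k$. By Lemma 1 and the triangle inequality, the function $s\mapsto D_k(\eta,\eta(s))$ has pointwise Lipschitz constant at most $2\|\dot\eta\|_c\le R\delta_k$ everywhere. It vanishes at $s=0$, which proves the claim. □

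### A.2 Current through a position

Fix a solution of $Qh=\mathbf 1_a-\mathbf 1_b$. By the maximum principle, $h$ is largest at $a$ and smallest at $b$. Order the positions by decreasing $h$, with $a$ first, $b$ last, and ties broken arbitrarily. Write $u\succ v$ when $u$ precedes $v$. For $\ell\ne a,b$, the current through $\ell$ is

$$\theta_\ell=\sum_{u\succ\ell}c_{u\ell}(h_u-h_\ell)=\sum_{v\prec\ell}c_{\ell v}(h_\ell-h_v).$$

Set $\theta_a=\theta_b=0$. Summing the outgoing currents gives

$$\|h\|_c=1+\sum_\ell\theta_\ell.\tag{6}$$

Let $d_\ell=\sum_{m\ne\ell}c_{\ell m}$ and $p_{\ell m}=c_{\ell m}/d_\ell$.

**Lemma 3** (Two current bounds)**.**

*(a) Fix $\ell$. Suppose numbers $r_m\ge0$, $m\ne\ell$, satisfy $c_{um}\ge r_mc_{u\ell}$ for all $u\notin\{\ell,m\}$. Then $\theta_\ell\le(1+\sum_mr_m)^{-1}$.*

*(b) If $\phi_u\ge\phi_v$ whenever $u\succ v$, then*

$$\sum_\ell\theta_\ell\sum_{m\ne\ell}p_{\ell m}|\phi_\ell-\phi_m|\le2(\phi_a-\phi_b).$$

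*Proof.* (a) Assume $\ell\ne a,b$. The total current leaving $\{u:u\succ\ell\}$ is one. Split each drop $h_u-h_v$ at $h_\ell$:

$$\begin{aligned}1&=\theta_\ell+\sum_{u\succ\ell\succ v}c_{uv}(h_u-h_\ell)+\sum_{u\succ\ell\succ v}c_{uv}(h_\ell-h_v)\\&\ge\theta_\ell+\theta_\ell\sum_{v\prec\ell}r_v+\theta_\ell\sum_{u\succ\ell}r_u.\end{aligned}$$

We used $c_{uv}\ge r_vc_{u\ell}$ in the first sum and $c_{uv}\ge r_uc_{v\ell}$ in the second.

(b) Fix $\ell\ne a,b$. On either side of $\ell$, the sequences $|h_\ell-h_m|$ and $|\phi_\ell-\phi_m|$ are similarly ordered. Their weights $c_{\ell m}$ sum to at most $d_\ell$. Chebyshev's sum inequality on each side gives

$$\sum_{m\ne\ell}c_{\ell m}(h_\ell-h_m)(\phi_\ell-\phi_m)\ge\theta_\ell\sum_{m\ne\ell}p_{\ell m}|\phi_\ell-\phi_m|.$$

This also holds trivially at $a$ and $b$. The left sides sum to $2\langle\phi,Qh\rangle=2(\phi_a-\phi_b)$. □

### A.3 Comparing conductances

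Relabel the positions so that $w_1\ge\dots\ge w_n$. This labeling is separate from the order $\succ$.

**Lemma 4.** *Both $\sum_{\ell\le k}\theta_\ell$ and $\sum_{\ell>k}\theta_\ell$ are at most $H_k$.*

*Proof.* For $s\ge1$, let $\rho_s=e_s/e_{s-1}$ on positive vectors with at least $s-1$ entries. It is homogeneous of degree one, and

$$\rho_s(z)=\frac{e_s(z_{-r})+z_re_{s-1}(z_{-r})}{e_{s-1}(z_{-r})+z_re_{s-2}(z_{-r})}.$$

By Newton's inequality $e_{s-1}^2\ge e_se_{s-2}$, it is nondecreasing in each coordinate. In particular, adding a coordinate cannot decrease it. If $s\ge2$ and $z$ has at least $s$ entries, letting $z_r\to\infty$ gives $\rho_s(z)\le\rho_{s-1}(z_{-r})$.

Take distinct $u,\ell,m$. For $k\ge2$, the ratio of the integrands of $c_{um}$ and $c_{u\ell}$ in (5) is

$$\frac{w_m}{w_\ell}\cdot\frac{\rho+o_\ell}{\rho+o_m},\qquad\rho=\rho_{k-1}(o_{-u,-\ell,-m}).\tag{7}$$

For $k=1$, it is $w_m/w_\ell$. Any nonnegative lower bound that is uniform in $u$ and $t$ can serve as $r_m$ in Lemma 3(a).

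**Positions $\ell\le k$.** Taking $r=0$ gives $\theta_k\le1$. For $\ell<k$, put $s=k-\ell$ and $y=(w_r/w_\ell)_{r>\ell}$. Convexity of the exponential gives $o_r\le y_ro_\ell$ for $r>\ell$.

Fix $m>\ell$. In $\rho$, restore coordinate $u$ and then send the first $\ell-1$ coordinates to infinity. This yields

$$\rho\le\rho_s\big((o_r)_{r>\ell,\,r\ne m}\big)\le o_\ell\,\rho_s(y_{-m}).$$

Hence (7) is at least

$$\frac{y_mo_\ell}{\rho+o_m}\ge\frac{y_m}{\rho_s(y_{-m})+y_m}=\frac{y_me_{s-1}(y_{-m})}{e_s(y)}=:r_m.$$

These numbers sum to $s$. With $r_m=0$ for $m<\ell$, Lemma 3(a) gives $\theta_\ell\le1/(k-\ell+1)$. This proves the first bound.

**Positions $\ell>k$.** If $m>\ell$, the ratio is at least $w_m/w_\ell$. If $k<m<\ell$, we claim that it is at least $w_m/(kw_\ell)$. This is immediate for $k=1$. For $k\ge2$, at least $m-2\ge k-1$ arguments of $\rho$ are at least $o_m$. Thus $\rho\ge o_m/(k-1)$ and $\rho/(\rho+o_m)\ge1/k$, as claimed.

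Write $W_\ell=\sum_{m\ge\ell}w_m$, with $W_{n+1}=0$. Lemma 3(a), with $r_m=0$ for $m\le k$, gives

$$\theta_\ell\le\frac{w_\ell}{W_\ell+(W_{k+1}-W_\ell)/k}\le\int_{W_{\ell+1}}^{W_\ell}\frac{dz}{z+(W_{k+1}-z)/k}.$$

The integrals sum to 1 when $k=1$, and to $\ln k+\frac{\ln k}{k-1}$ otherwise. The trapezoid rule for $1/z$ gives both $\ln k\le H_k-\frac12(1+\frac1k)$ and $\frac{\ln k}{k-1}\le\frac12(1+\frac1k)$. This proves the second bound. □

### A.4 The light positions carry bounded current

Fix $\ell>k$. Let $\tau$ be the $k$th smallest clock other than $T_\ell$, let $J$ be its index, and put $\xi=w_\ell\tau e^{-w_\ell\tau}$. Equation (5) says that

$$c_{\ell m}=\mathbb E[\xi\,\mathbf 1\{J=m\}],\qquad d_\ell=\mathbb E\xi.\tag{8}$$

**Lemma 5.** $\Pr(\xi\ge\mathbb E\xi/15)\ge1/5$.

*Proof.* Rescale time so that $w_\ell=1$, and let $t_0$ be the median of $\tau$. We use the following case of the closure theorem of Birnbaum et al. (1966): for any order statistic $\tau$ of independent exponential variables, $\Pr(\tau>t)^{1/t}$ is nonincreasing in $t$. It gives

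$$\Pr(t_0/2<\tau\le t_0)\ge2^{-1/2}-\tfrac12>\tfrac15,\qquad\mathbb E[\tau;\tau>t_0]\le\frac{t_0}2+\int_{t_0}^\infty2^{-t/t_0}dt\le\frac54t_0.\tag{9}$$

We next bound the lower tail. Let $X(t)$ count the indices $r\le k$ with $T_r>t$. Let $Y(t)$ count the indices $r>k$, $r\ne\ell$, with $T_r\le t$. These are independent sums of independent Bernoulli variables, and $\tau\le t$ exactly when $X(t)\le Y(t)$.

Put $\alpha=\mathbb EX(t_0)$ and $\gamma=\mathbb EY(t_0)$. Markov's inequality, conditional on $Y(t_0)$, gives

$$\frac12\le\alpha\,\mathbb E\frac1{1+Y(t_0)}=\alpha\int_0^1\mathbb Ez^{Y(t_0)}dz\le\alpha\int_0^1e^{-\gamma(1-z)}dz.$$

Hence $\alpha\ge1/2$ and $\gamma\le2\alpha$.

Let $Z=e^{t_0-\tau}$ and $z\ge4$, and suppose $t=t_0-\ln z\ge0$. The first $k$ rates are at least one, so $\mathbb EX(t)\ge z\alpha$. Also $\mathbb EY(t)\le2\alpha$. Therefore

$$\Pr(Z\ge z)\le\mathbb E\,2^{Y(t)-X(t)}\le e^{2\alpha-z\alpha/2}\le e^{-(z-4)/4}.$$

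If $t<0$, the probability is zero. Since $\Pr(Z\ge1)=1/2$, integrating the tail gives $\mathbb E[Z;Z\ge1]\le2+4=6$. Together with (9), this yields

$$\mathbb E\xi\le\big(6+\tfrac54\big)t_0e^{-t_0}.$$

On the event $t_0/2<\tau\le t_0$, we have $\xi\ge t_0e^{-t_0}/2\ge\mathbb E\xi/15$. □

**Lemma 6.** $\sum_{\ell>k}\theta_\ell\le6000$.

*Proof.* Let $\kappa_m$ be the probability that $m$ has rank $k$ or $k+1$ among all clocks, so that $\sum_m\kappa_m=2$. Define

$$\phi_m=\frac{\kappa_m}2+\sum_{v\prec m}\kappa_v.$$

This function is monotone along $\succ$, and $\phi_a-\phi_b\le2$.

Fix $\ell>k$ and put $\nu_m=\Pr(J=m,\ \xi\ge\mathbb E\xi/15)$. Then $\nu_m\le\kappa_m$, since restoring clock $\ell$ raises the rank of $J$ by at most one. Equation (8) gives $p_{\ell m}\ge\nu_m/15$. Let $\nu^+$ and $\nu^-$ be the masses of $\nu$ on the two sides of $\ell$ in the order $\succ$. By Lemma 5, $\nu^++\nu^-\ge1/5$.

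For $m\ne\ell$, the distance $|\phi_m-\phi_\ell|$ is at least $\nu_m/2$ plus the $\nu$-mass strictly between $m$ and $\ell$. Summing on each side,

$$\sum_{m\ne\ell}p_{\ell m}|\phi_m-\phi_\ell|\ge\frac1{15}\cdot\frac{(\nu^+)^2+(\nu^-)^2}2\ge\frac1{1500}.$$

Lemma 3(b) now gives the claim. □

**Proof of Theorem 1.** Equation (6) and Lemmas 4 and 6 give $\|h\|_c\le1+H_k+\min\{H_k,6000\}=R_k$. Apply Lemma 2. □

### A.5 Recovering the shared keys

**Proof of Theorem 2.** Let $(\pi_\eta)_{\eta\in\mathbb Q^n}$ be Kendall-optimal, and let $b_{\ell m}(\eta)$ indicate that $\ell$ precedes $m$ in $\pi_\eta$. Inequality (1) is a sum of inequalities $\mathbb E|b-b'|\ge|\mathbb Eb-\mathbb Eb'|$. Equality in each forces

$$b_{\ell m}(\eta)\le b_{\ell m}(\eta')\quad\text{whenever}\quad\eta_\ell-\eta_m\le\eta'_\ell-\eta'_m.$$

By countability, these relations hold simultaneously almost surely.

Thus $b_{\ell m}$ is a random nondecreasing function of the rational number $d=\eta_\ell-\eta_m$, with mean $\sigma(d)$. Its jump point, which we call $-X_{\ell m}$, is logistically distributed. In particular, it is almost surely finite and irrational. So $\ell$ precedes $m$ exactly when $\eta_\ell-\eta_m+X_{\ell m}>0$, and $X_{m\ell}=-X_{\ell m}$.

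Suppose $X_{\ell m}+X_{mr}+X_{r\ell}=3s\ne0$. Some real $\eta$ makes all three corresponding comparison quantities equal to $s$. A nearby rational $\eta$ gives them the same sign, which creates a cycle in $\pi_\eta$. Hence all triangle sums vanish. With $Z_n=0$ and $Z_\ell=X_{\ell n}$, every $\pi_\eta$ therefore sorts $\eta+Z$.

Finally, for all rational $\eta$,

$$\Pr(Z_\ell<\eta_n-\eta_\ell\text{ for all }\ell<n)=P_\eta(n\text{ is first}).$$

These probabilities determine the law of $Z$. The vector $(G_\ell-G_n)_\ell$ satisfies the same identities, so it has the same law. □

### A.6 An instance with harmonic cost

**Proof of Theorem 3.** Use positions $0,\dots,k$. A prefix is determined by its one omitted position, whose law is $\mathbf 1-x$. Couple the omitted positions maximally and complete each order from its conditional law. This shows that $\mathrm{OPT}_k=\delta_k$ for every pair.

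Take $w_m=M^m$ and let $M\to\infty$. For $r<m$, the substitution $z=w_mt$ in (5) gives

$$c_{rm}=\frac{w_r}{w_m}\int_0^\infty ze^{-(1+w_r/w_m)z}\prod_{q\ne r,m}(1-e^{-zw_q/w_m})\,dz\ \sim\ \gamma_m:=m!\,M^{-m(m+1)/2}.$$

Indeed, after division by $\prod_{q<m}(w_q/w_m)$, the integrand with its prefactor is bounded by $z^me^{-z}$ and converges to it.

Put $f_k=1$ and $f_m=1/(m+1)$ for $1\le m<k$. Set $h_0=0$ and $h_m=f_m/(m\gamma_m)$. For $r<m$ we have $h_r/h_m\to0$, so $c_{rm}(h_m-h_r)\to f_m/m$. The limiting current out of $m\ge1$ is $f_m$. The limiting current into $r<k$ is

$$\sum_{m>r}\frac{f_m}m=\sum_{m=r+1}^{k-1}\frac1{m(m+1)}+\frac1k=\frac1{r+1}.$$

Therefore $Qh\to\mathbf 1_k-\mathbf 1_0$ and $\|h\|_c\to\sum_mf_m=H_k$.

Fix a large $M$, and then take $\eta'=\eta+sh$ with $s>0$ small. Lemma 1 gives $\delta_k>0$ and

$$D_k>(H_k-\varepsilon)\delta_k.\tag{10}$$

By continuity, both priority vectors may be taken rational.

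Exhaust $\mathbb Q^{k+1}$ by increasing finite families containing this pair. Suppose each family had a Kendall-optimal coupling with prefix cost at most $(H_k-\varepsilon)\delta_k$ for the pair. There are finitely many permutations, so all finite-dimensional laws converge along a diagonal subsequence. Their limits define a Kendall-optimal coupling of the whole rational family with the same cost bound. This contradicts Theorem 2 and (10). □

### A.7 Inclusion probabilities can hide large transport costs

**Proof of Proposition 1.** Fix an integer $K\ge1$ and let the integer $M$ tend to infinity. Form groups $g=0,\dots,K$, where group $g$ has $n_g=w_g^2$ positions of weight $w_g=M^{5^g}$. Take $k=n-2$. All weights and group sizes are polynomial in $M$. Call a quantity *negligible* if it decays faster than every power of $M$.

Write $F(t)=\prod_{r\in I}(1-e^{-w_rt})$ and $\lambda_g(t)=w_gt/(e^{w_gt}-1)$. Then $1\ge\lambda_0\ge\dots\ge\lambda_K$. Suppose $\ell,m,r$ are distinct and lie in groups $g,g',g''$. For $A=I\setminus\{\ell,m,r\}$, equation (5) becomes

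$$c^A_{\ell m}=\frac1{w_{g''}}\int\lambda_{g'}\lambda_{g''}\,d\mu_g,\qquad d\mu_g=F\lambda_g\,\frac{dt}{t^2}.\tag{11}$$

Let $\Gamma_g$ be the total mass of $\mu_g$.

**Separation of time scales.** Fix $g\ge1$, and put $q=n_{g-1}$ and $z=w_gt$. The density of $\mu_g$ with respect to $\log t$ is $F\lambda_g/t$. Its logarithmic derivative in $\log t$ is

$$\sum_jn_j\lambda_j-z-\lambda_g.$$

For $z\le8q$, we have $w_{g-1}t\le8w_{g-1}^{-2}$, so $\lambda_{g-1}\to1$ uniformly. For large $M$, the derivative is thus at least $q/2$ on $z\le q/4$. On $z\ge4q$, the groups $j\ge g$ contribute negligibly to the sum, and the derivative is at most $-2q$.

Comparing densities at $t$ and $2t$ shows that all but a negligible fraction of $\mu_g$ lies in the window $q/8\le z\le8q$. In this window $\lambda_{g-1}\to1$ and $\lambda_g$ is negligible. The windows of $g$ and $g+1$ are disjoint, and $\mu_{g+1}\le\mu_g$. Consequently,

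$$\frac1{\Gamma_g}\int\lambda_{g-1}^2\,d\mu_g\to1,\qquad\frac1{\Gamma_g}\int\lambda_g\,d\mu_g\ \text{ and }\ \frac{\Gamma_{g+1}}{\Gamma_g}\ (g<K)\ \text{ are negligible}.\tag{12}$$

**The perturbation.** Let $h$ be constant on groups, with $h_0=0$ and $h_g=w_{g-1}/(n_gn_{g-1}^2\Gamma_g)$. By (12), $h_{g-1}/h_g\to0$.

Consider exchanges in which a position of group $g$ enters, one of group $g'<g$ leaves, and the other omitted position lies in group $g''$. By Lemma 1 and (11), their total rate is

$$(1+o(1))\,\frac{n_{g'}}{n_{g-1}}\cdot\frac{w_{g''}}{w_{g-1}}\cdot\frac1{\Gamma_g}\int\lambda_{g'}\lambda_{g''}\,d\mu_g.$$

This tends to one when $g'=g''=g-1$. In every other case it tends to zero:

- If $g''<g$, all three factors are at most one, and one of the first two vanishes in the limit.
- If $g''=g$, the last factor is negligible by (12).
- If $g''>g$, the integral is at most $\Gamma_{g+1}$, so (12) applies again.

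In the limit, one unit passes between each pair of consecutive groups. Since $Qh$ is constant within groups, $\|Qh\|_1\to2$. Each of the $K$ surviving exchange types turns an omitted pair from different groups into a pair from the same group. The probability that both omitted positions share a group therefore increases at a rate tending to $K$.

The cost $\mathrm{OPT}_k$ is at least twice the change in this probability. Hence

$$\liminf_{M\to\infty}\ \liminf_{s\downarrow0}\ \frac{\mathrm{OPT}_k(\eta,\eta+sh)}{\delta_k(\eta,\eta+sh)}\ge K.$$

Since $K$ was arbitrary, the ratio is unbounded. □

### A.8 From visible sets to preference losses

**Proof of Corollary 1.** We use the margin decomposition of C³. Write $A_i-A_j=U+E$, where $U=a_i(S_i,t)-a_j(S_i,t)$. Then $\operatorname{Var}U=V_{ij}$ and $\mathbb E|E|\le B_{ij}(\Lambda)$.

The function $f(z)=\log(1+e^{-\beta z})$ is decreasing and $\beta$-Lipschitz, so

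$$\mathbb Ef(U+E)\le\mathbb Ef(U)+\beta\,\mathbb EE_-,\qquad f(\mathbb EU+\mathbb EE)\ge f(\mathbb EU)-\beta\,\mathbb EE_+.$$

Since $0\le f''\le\beta^2/4$, we also have $\mathbb Ef(U)-f(\mathbb EU)\le\beta^2V_{ij}/8$. Subtracting and summing proves the upper bound in (3). Jensen's inequality gives the lower bound.

For (4), condition on $(t,N)$ and apply Theorem 1. Then use that $R_k$ is increasing and that every coupling has conditional prefix cost at least $\delta_N$. □

**The logarithm occurs in the actual loss.** Use the pair in (10), with $N=k$ and one unit-weight comparison. Give both candidates the score $L\chi(r)$, where $r$ is the omitted position and $\chi(r)\in\{-1,1\}$. The response bound is $L$, and $V_{12}=0$.

Averaging over independent uniform signs shows that some $\chi$ makes the margin equal $\pm2L$ with probability at least $D_k/4$. The mean margin has absolute value at most $L\delta_k\le2L$. Up to an affine function, $f$ equals $\psi(z)=\log\cosh(\beta z/2)$. Convexity gives $\psi(L\delta_k)\le\psi(2L)\delta_k/2$. Hence

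$$\Delta_{\rm Gumbel}\ge\tfrac14(H_k-2-\varepsilon)\,\delta_k\log\cosh(\beta L).$$

Under the maximal coupling, every common score with response bound $L$ has discrepancy at most $\frac12\delta_k\log\cosh(\beta L)$. The worst-case discrepancies over such scores therefore differ by a factor $\Omega(\log k)$. For $\beta L\ge1$ and large $k$, the combination of (3) and (4) is tight up to a constant factor.

**Listwise matching.** The loss $\mathrm{KL}(q\,\|\,\mathrm{softmax}(\beta A))$ differs from $\log\sum_je^{\beta A_j}$ by an affine function. The latter is increasing and $\beta$-Lipschitz in each coordinate, and its Hessian has norm at most $\beta^2/2$. Its Jensen gap is unchanged by a common random shift of the scores. Compare $A$ with $(a_j(S_1,t))_j$ as above, and shift the second vector by $-a_1(S_1,t)$. This gives

$$0\le\Delta^{\rm list}_\Lambda\le\sum_{j\ne1}\Big(\frac{\beta^2}4V_{1j}+\beta B_{1j}(\Lambda)\Big),$$

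to which (4) applies unchanged.

**Unequal lengths and counts.** Let two candidates have different eligible sets and prefixes $S,S'$ of sizes $k\le k'$. Let $\delta$ be the $\ell_1$ distance between their inclusion vectors, extended by zeros. Put $d=k'-k$, so that $d\le\delta$.

Add $d$ dummy positions, with priorities tending to $+\infty$ for the first candidate and $-\infty$ for the second. Send the priorities of ineligible positions to $-\infty$. The length-$k'$ prefixes converge almost surely to $S$ together with the dummies, and to $S'$. Theorem 1 and bounded convergence give $\mathbb E|S\triangle S'|+d\le R_{k'}(\delta+d)$. The cases of empty or full extended prefixes are trivial. Therefore

$$\mathbb E|S\triangle S'|\le(2R_{k'}-1)\,\delta.$$

Every coupling has cost at least $\delta$, so shared Gumbels remain within a logarithmic factor of optimal, with no additive length-mismatch term.
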